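# One Continuous Model-Free Controller Uniformly Stabilizes All Minimal Sampled SISO Linear Plants of a Given Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—Generic control of servo-driven actuators calls for one law that needs no parameter bounds, respects input limits, and is uniformly stable. This paper constructs such a law for sampled single-input single-output (SISO) linear plants that are minimal and of known order. The controller is finite-dimensional, periodic, and continuous, and it measures only the output. Stability refers to the whole closed loop, including every adaptive state. Under any prescribed input limit, one controller gives uniform global asymptotic stability, exponential on every bounded set, for all such plants with poles in the closed unit disc. No other plant can be globally stabilized under that limit, even with an exact model. Without an input limit, a second controller handles all minimal plants of the given order. It brings the undisturbed loop to rest in a time independent of the initial state, and it gives input-to-state stability with no residual offset. All stability constants depend on the plant. We also show that digital controllers with these properties need a clock, that exponential stability for all gains excludes differentiability at the origin, and that the second result requires the exact order.

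## I. INTRODUCTION

Industrial servo drives rely on proportional–integral–derivative control because it can be used without a model. For second-order dynamics this practice is well founded [1]. Electrically, hydraulically, and pneumatically driven actuators (EDAs, HDAs, and PDAs), however, place one or two layers of energy conversion between the input and the load. Shahna and Mattila [2] therefore sought a generic controller that works without parameter bounds, obeys input constraints, and is uniformly exponentially stable. They proposed a cascade of adaptive proportional loops. Their analysis concludes convergence to a ball, and it assumes that the coupling terms, divided by the saturation factors, remain bounded. A basic question is left open even for linear models: can one fixed continuous controller make the equilibrium of the entire closed loop uniformly asymptotically stable for all parameter values?

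Adaptive control usually provides less. Universal controllers [3] and self-exciting regulators for plants of known order [4] drive the plant state to zero without parameter bounds, and switching can add Lyapunov stability of the plant state [5]. Their adaptive states do not return to a fixed equilibrium. Karafyllis, Aslanidis, and Krstic [6] explain why, without persistent excitation, standard schemes lack uniform estimates for the full state, and they develop estimates for the regulated state. Leakage leaves a residual set that depends on the unknown parameters [7], while dead-zone designs leave an assignable one [8].

Stronger stability is known for restricted families: finite ones [9], countable ones under state feedback [10], and compact ones [11], [12]. Under input limits, the globally stabilizable linear plants have been characterized when the model is known [13]. Recent constrained designs for uncertain plants relax the performance bounds during saturation [14] or use a nominal model [15]. To our knowledge, no continuous periodic controller was known to give global asymptotic stability of the full state for all plants of a given order.

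Hence, this paper constructs such controllers. Exact identification followed by deadbeat control is the obvious candidate, but it is singular where the data or the estimated plant degenerate. We limit every model-based action by a confidence level that vanishes on those data. We also store the adaptive estimate in the shape of a probing signal, so that the estimate disappears together with the probe. For minimal sampled SISO linear plants of known order, the contributions are as follows.

1. One bounded controller gives uniform global asymptotic and local exponential stability for every plant that bounded inputs can globally stabilize (Theorem 1).
2. Without an input limit, one controller gives input-to-state stability and disturbance-free fixed-time convergence for every plant (Theorem 2).
3. Three impossibility results explain the nonsmoothness, the clock, and the role of the order (Theorem 3).

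Several ingredients are borrowed. Excitation that vanishes with the state appears in [4], and periodic alternation of probing and steering appears in [11], [16]. A probe that leaves no residual motion is an input shaper [17]. Lemma 1 is a quantitative form of a standard excitation argument [18], and Lemma 2 uses Megretski's gain scheduling [19].

## II. EDA, HDA, AND PDA MECHANISMS

### A. Electric Actuator Modeling

For a motor with constant flux, the position $x_L$ and the torque-producing current $i$ satisfy, near rest,

$$
J\ddot x_L=k_ti-b_m\dot x_L-k_{eq}x_L,\qquad L\frac{di}{dt}=-k_e\dot x_L-R_si+u .
$$

### B. Hydraulic and Pneumatic Actuator Modeling

With load pressure $P_l$ and spool position $x_v$, the usual linearized HDA model is

$$
J\ddot x_L=D_hP_l-b_h\dot x_L,\qquad C_h\dot P_l=-D_h\dot x_L-C_tP_l+K_qx_v,\qquad \tau_v\dot x_v=-x_v+K_vu .
$$

The last equation is dropped for a fast valve. The reduced model of a symmetric PDA near mid-stroke has the same form, with gas compliance in place of oil compliance.

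All these models are instances of

$$
\dot x_i=\alpha_ix_{i+1}-\beta_ix_i-\gamma_ix_{i-1}+F_i(x,t)+D_i(t),\qquad y=x_1, \tag{1}
$$

where $1\le i\le n$, $x_0=0$, $x_{n+1}=u$, and

$$
\alpha_i\ne0,\qquad \beta_i\ge0,\qquad \alpha_{i-1}\gamma_i\ge0\quad(i\ge2). \tag{2}
$$

The terms $F_i$ and $D_i$ collect nonlinearities and loads.

## III. UNIFYING FORMULATION AND CONTROL DESIGN

### A. Generic Sampled Model

A plant of order $n$ has transfer function $b(\zeta)/a(\zeta)$, where

$$
a(\zeta)=\zeta^n+a_1\zeta^{n-1}+\dots+a_n,\qquad b(\zeta)=b_1\zeta^{n-1}+\dots+b_n .
$$

We identify polynomials with their coefficient vectors, so that $a=(1,a_1,\dots,a_n)$ and $b=(0,b_1,\dots,b_n)$. Convolution is written $*$, and $|\cdot|$ is the Euclidean norm.

Let $\mathcal P\subset\mathbb R^{2n}$ be the open set of parameters $p=(a_1,\dots,a_n,b_1,\dots,b_n)$ for which $a$ and $b$ are coprime. Let $\mathcal P_0\subset\mathcal P$ consist of those for which all roots of $a$ lie in the closed unit disc.

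We take the first $n$ samples of the free output as the state $z$:

$$
z_{k+1}=A_pz_k+B_pu_k+d_k,\qquad y_k=(1,0,\dots,0)z_k+d_k'. \tag{3}
$$

Here $A_p$ is the companion matrix of $a$, and $B_p$ lists the first $n$ Markov parameters. Both are polynomial in $p$, and $B_p$ is linear in $b$. The pair $(A_p,B_p)$ is controllable exactly when $p\in\mathcal P$. Loads and sensor noise are measured by $\|d\|=\sup_k(|d_k|+|d'_k|)$.

A *digital controller* is a finite-dimensional system

$$
\xi_{k+1}=f_k(\xi_k,y_k),\qquad u_k=h_k(\xi_k,y_k),
$$

whose maps are continuous everywhere, periodic in $k$, and zero at the origin. The closed-loop state is $X_k=(z_k,\xi_k)$. Neither the initial time nor the initial controller state is prescribed.

### B. Probing and Confidence

Time is divided into frames of $N=6n+1$ samples, numbered $0,\dots,6n$. The controller stores an output record $Y=(y_0,\dots,y_{5n})$ and a probe $v\in\mathbb R^{n+1}$. During a frame, it applies

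- the entries of $v$ at samples $2n,\dots,3n$;
- the entries of a correction $w(Y,v)\in\mathbb R^n$ at samples $5n+1,\dots,6n$;
- zero at all other samples.

At the end of the frame, it replaces $v$ by $v^+(Y,v)$ and clears $Y$. Thus $\xi=(Y,v)$ has dimension $6n+2$. We write $\rho$ for the first entry of $v$, $\iota=(1,0,\dots,0)\in\mathbb R^{n+1}$, and $\hat z=(y_0,\dots,y_{n-1})$.

Without disturbances, $\hat z$ equals the state $z$ at the start of the frame. The state at the start of the next frame is

$$
z^+=\Phi_pz+G_pv+R_pw, \tag{4}
$$

where

$$
\Phi_p=A_p^N,\qquad G_pv=A_p^{3n}v(A_p)B_p,\qquad R_p=[A_p^{n-1}B_p\ \cdots\ B_p].
$$

The matrix $R_p$ is invertible exactly on $\mathcal P$. The Cayley–Hamilton theorem gives

$$
G_pa=0. \tag{5}
$$

A probe proportional to $a$ therefore excites the plant without affecting $z^+$.

Let $\Psi$ be the matrix with rows

$$
\psi_k=(-y_{k-1},\dots,-y_{k-n},u_{k-1},\dots,u_{k-n}),\qquad n\le k\le5n,
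$$

formed from $(Y,v)$. Let $s(\Psi)$ be its smallest singular value. When $s(\Psi)>0$, let $\hat p$ be the least-squares solution of $y_k=\psi_k\hat p$.

In Section III-C only, we then replace $\hat a_j$ by $\hat a_j/\varrho^j$, where $\varrho$ is the maximum of $1$ and the root moduli of $\hat a$. This continuous operation moves the roots into the closed unit disc and fixes $\mathcal P_0$.

Define the *confidence*

$$
\mu=s(\Psi)\min\{1,|\det R_{\hat p}|\},
$$

with $\mu=0$ when $s(\Psi)=0$. Since $0\le\mu\le s(\Psi)$, it is continuous on all data. Each input column of $\Psi$ has norm $|v|$, so $\mu\le|v|$.

**Lemma 1.** *There is a continuous function $c:\mathcal P\to(0,\infty)$ such that every undisturbed frame with $v\ne0$ satisfies*

$$
\hat p=p,\qquad \mu\ge c(p)|v|,
$$

*whatever the state $z$. When root scaling is used, this holds for $p\in\mathcal P_0$.*

*Proof.* Write $p'\in\mathbb R^{2n}$ as a pair $(a',b')$ of polynomials of degree below $n$. The entries of $\Psi p'$ are those of $b'*u-a'*y$. Since $a*y=b*u$ at samples $n,\dots,5n$, we have

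$$
a*(b'*u-a'*y)=(a*b'-a'*b)*u
$$

at samples $2n,\dots,5n$. These samples contain the whole support of the probe's contribution to the right side. Hence

$$
\|a\|_1|\Psi p'|\ge|(a*b'-a'*b)*v| .
$$

By coprimeness, $ab'=a'b$ forces $a'=b'=0$. The right side is thus nonzero whenever $p'$ and $v$ are nonzero. It follows that $\Psi$ has full column rank and $\hat p=p$. Take

$$
c(p)=\frac{\min\{1,|\det R_p|\}}{\|a\|_1}\ \min_{|p'|=|v|=1}|(a*b'-a'*b)*v| .\qquad\blacksquare
$$

### C. The Framework With Input Constraints

We first need bounded feedbacks that depend continuously on a known plant.

**Lemma 2.** *For every continuous $\ell:\mathcal P_0\to(0,\infty)$, there is a continuous map $\varphi:\mathcal P_0\times\mathbb R^n\to\mathbb R^n$ that is linear in $z$ for $|z|\le1$, satisfies*

$$
|\varphi(p,z)|\le\ell(p)\min\{1,|z|\},
$$

*and makes $z^+=\Phi_pz+R_p\varphi(p,z)$ globally asymptotically and locally exponentially stable.*

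*Proof.* We omit the subscript $p$. For $q>0$, let $z^\top P_qz$ be the least value of $\sum_{j\ge0}(q|z_j|^2+|w_j|^2)$ for $z^+=\Phi z+Rw$, and let $w=K_qz$ be the optimal feedback. We use two standard facts [20]: $P_q$ and $K_q$ are continuous in $(p,q)$, and $P_q\to0$ as $q\downarrow0$ when the spectral radius of $\Phi$ is at most one. The definition also gives $P_q\succeq qI$ and $P_q-P_{q'}\succeq(q-q')I$ for $q>q'$.

The optimal step satisfies $K_qz=-R^\top P_qz^+$ and

$$
(z^+)^\top P_qz^+\le z^\top P_qz-q|z|^2. \tag{6}
$$

Therefore $|K_qz|^2\le\|R\|^2(\operatorname{tr}P_q)\,z^\top P_qz$. Define $q=q(p,z)$ by

$$
\|R\|^2(\operatorname{tr}P_q)\max\{\operatorname{tr}P_q,\ z^\top P_qz\}=\ell^2. \tag{7}
$$

The left side increases strictly and continuously from $0$ to $\infty$. Hence $q(p,z)$ is unique and continuous. It is at most $\bar q=q(p,0)$, and it equals $\bar q$ for $|z|\le1$. The map $\varphi=K_{q(p,z)}z$ has the required bound and linearity.

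Put $E(z)=z^\top P_{q(p,z)}z$, and let $z\ne0$. If $q(p,z)=\bar q$, then (6) gives $q(p,z^+)=\bar q$ and $E(z^+)<E(z)$. Otherwise the second entry of the maximum in (7) is strictly the larger one. Then (6) gives $q(p,z^+)>q(p,z)$, and

$$
E(z^+)\le\frac{\ell^2}{\|R\|^2\operatorname{tr}P_{q(p,z^+)}}<\frac{\ell^2}{\|R\|^2\operatorname{tr}P_{q(p,z)}}=E(z).
$$

As $|z|\to\infty$, we have $q(p,z)\to0$ and hence $E(z)\to\infty$. Thus $E$ is a proper strict Lyapunov function. Local stability is exponential because the loop is linear near zero. $\blacksquare$

We now define the controller. Rescaling the input only rescales $b$, so we may take the input limit to be $U=2^n$. The compact convex set

$$
\Theta=\{\theta\in\mathbb R^{n+1}:\theta_0=1,\ \|\theta\|_1\le2^n\}
$$

contains $a$ for every $p\in\mathcal P_0$. Whenever the stored probe is used, it is first projected onto the compact convex set $\{\rho\theta:0\le\rho\le1,\ \theta\in\Theta\}$. We write $v$ for the projected probe.

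Since $\Theta$ is compact and $G_p,R_p$ are linear in $b$, there is $K=K(n)\ge1$ such that

$$
|\Phi_pz+G_pv+R_pw|\le K(|z|+4^{-n}\|b\|_1\rho) \tag{8}
$$

whenever $a\in\Theta$ and $|v|,|w|\le2^n\rho$. Set

$$
\eta=\tfrac12\,8^{-n},\qquad \epsilon=\frac{\eta^2}{K},\qquad g_p=1+\|b\|_1,\qquad \ell(p)=\frac{\epsilon\,c(p)}{2^ng_p},
$$

and take $\varphi$ from Lemma 2. From the data, compute

$$
e=\rho+\min_{\theta\in\Theta}\sum_{k=n}^{5n}|(\theta*y)_k|,\qquad
\sigma=\min\{1,\max(|\hat z|,\eta e)\},\qquad
\nu=(\epsilon\sigma-e)_+ .
$$

The quantity $e$ measures the probe together with the part of the output that free motion cannot explain. The term $\nu$ restarts a probe that is too weak.

Let $\operatorname{sat}_\mu$ be the projection onto the Euclidean ball of radius $\mu$. The control and adaptation laws are

$$
w=\operatorname{sat}_\mu\big(\varphi(\hat p,\hat z)\big),\qquad
v^+=\frac{\sigma}{e+\nu}\big[v+\nu\iota+\operatorname{sat}_\mu(\rho\hat a-v)\big]. \tag{9}
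$$

Both saturated terms are set to zero when $\mu=0$, and $v^+=0$ when $e+\nu=0$.

**Theorem 1.** *The law (9) depends only on $n$ and $U$, and it defines a digital controller with $|u_k|\le U$. For every $p\in\mathcal P_0$ and $r>0$, there are $M,\delta>0$ and $\lambda\in(0,1)$ such that*

$$
|X_k|\le M\lambda^{k-k_0}|X_{k_0}|+M\|d\| \tag{10}
$$

*for all $k\ge k_0$, whenever $|X_{k_0}|\le r$ and $\|d\|\le\delta$. In particular, the undisturbed origin is uniformly globally asymptotically stable and uniformly locally exponentially stable. No bounded controller globally stabilizes a plant in $\mathcal P\setminus\mathcal P_0$.*

*Proof.* **Step 1: regularity.** The saturated terms are continuous where $\mu>0$ and are bounded by $\mu$, so they are continuous everywhere. The bracket in (9) belongs to $(\rho+\nu)\Theta$. Consequently,

$$
\rho^+=\sigma\frac{\rho+\nu}{e+\nu}\le\sigma,\qquad v^+\in\rho^+\Theta,\qquad |v^+|\le2^n\sigma. \tag{11}
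$$

Since $e+\nu\ge\epsilon\sigma$, this proves continuity at $e+\nu=0$ as well. The input limit follows from $|w|\le\mu\le|v|\le2^n$.

These estimates show that the controller maps are bounded by a constant times the norm of their arguments. Near the origin they are also positively homogeneous of degree one, because $\hat p$ is invariant under scaling and $\varphi$ is linear for $|\hat z|\le1$.

In Steps 2–4, fix $p\in\mathcal P_0$ and let $d=0$.

**Step 2: the size of $e$.** In every complete frame,

$$
4^{-n}g_p\rho\le e\le2^ng_p\rho. \tag{12}
$$

For the upper bound, choose $\theta=a$ and use $\|b*v\|_1\le2^n\|b\|_1\rho$.

For the lower bound, use the Mahler measure $\mathfrak m(f)$. This is the modulus of the leading coefficient of $f$ times the product of $\max\{1,|\zeta|\}$ over its roots. It is multiplicative, and $\mathfrak m(f)\le\|f\|_1\le2^{\deg f}\mathfrak m(f)$ [21]. For $\theta\in\Theta$, we have $a*(\theta*y)=\theta*b*u$ at samples $2n,\dots,5n$. Thus

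$$
2^n\sum_{k=n}^{5n}|(\theta*y)_k|\ge\|\theta*b*v\|_1\ge\mathfrak m(\theta)\mathfrak m(b)\mathfrak m(v)\ge2^{-n}\|b\|_1\rho .
$$

This proves (12).

**Step 3: a restart occurs only in the first frame.** If $e+\nu=0$, then $z=v=0$ and the loop stays at rest. Otherwise (11) and (12) give $\rho^+\ge\sigma/(2^ng_p)$. Applying (12) in the next frame yields

$$
e^+\ge8^{-n}\sigma=2\eta\sigma .
$$

By (8) and (12), $|z^+|\le K(|z|+e)$. Considering the cases $\sigma=1$ and $\sigma<1$, we obtain

$$
\epsilon\min\{1,|z^+|\}\le\epsilon\frac{2K}{\eta}\sigma=2\eta\sigma\le e^+ .
$$

Also $\epsilon\eta e^+\le e^+$. Therefore $\epsilon\sigma^+\le e^+$, which means $\nu^+=0$.

**Step 4: convergence.** From the second frame on, $e\ge\epsilon\sigma$. If $\rho=0$ in such a frame, (12) shows that the loop is at rest. Otherwise Lemma 1 gives $\hat p=p$ and

$$
\mu\ge c(p)\rho\ge\frac{c(p)\epsilon\sigma}{2^ng_p}\ge\ell(p)\min\{1,|z|\}.
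$$

The correction is therefore unsaturated: $w=\varphi(p,z)$.

The probe shape $\theta=v/\rho$ obeys

$$
\theta^+=\theta+\operatorname{sat}_{\mu/\rho}(a-\theta).
$$

Since $\mu/\rho\ge c(p)$, it reaches $a$ within $\lceil2^{n+1}/c(p)\rceil$ further frames and stays there. By (4) and (5), $z$ then follows the system of Lemma 2. That system converges exponentially on every bounded set.

With $\nu=0$, (11) and (12) also give $e^+\le8^n\sigma$. Hence

$$
\sigma^+\le\max\{|z^+|,\sigma/2\}.
$$

Thus $\sigma$ decays exponentially with $z$, and so does $v$ by (11). The linear bounds of Step 1 cover the bounded number of preceding frames, an initial incomplete frame, and the samples within frames. This proves (10) for $d=0$.

**Step 5: disturbances.** Choose a multiple $T$ of $N$ such that, for every starting phase, the $T$-step map $\mathcal F(X,d)$ satisfies $|\mathcal F(X,0)|\le|X|/4$ on $|X|\le r$. Then there is $\delta_0>0$ such that

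$$
|X|\le r,\quad\|d\|\le\delta_0|X|\quad\Longrightarrow\quad|\mathcal F(X,d)|\le|X|/2. \tag{13}
$$

Indeed, uniform continuity gives this on an annulus $r_0\le|X|\le r$. For small $r_0$, homogeneity extends it to the inner ball.

If instead $\|d\|>\delta_0|X|$, the linear bounds give $|\mathcal F(X,d)|\le C\|d\|$. So $|\mathcal F(X,d)|\le\max\{|X|/2,C\|d\|\}$ on the ball of radius $r$, and this ball is invariant under $\mathcal F$ when $\|d\|\le r/C$. Iteration proves (10).

Finally, suppose $a$ has a root $\zeta$ with $|\zeta|>1$. A corresponding modal coordinate $m$ satisfies $|m_{k+1}|\ge|\zeta||m_k|-CU$. It diverges from large initial values under every admissible input. $\blacksquare$

### D. The Framework Without Input Constraints

For unstable plants, a weak correction is not enough. The next law enlarges the probe until the confidence permits a deadbeat correction, and then withdraws it along the direction $a$.

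Whenever the stored probe is used, it is now projected onto the half-space $\rho\ge0$. No root scaling is applied. Define

$$
\Lambda=\sqrt\mu+\mu^2 .
$$

Thus $\Lambda\ge\mu$, and $\Lambda/\mu$ tends to infinity both as $\mu\to0$ and as $\mu\to\infty$. When $\mu>0$, put

$$
w^*=-R_{\hat p}^{-1}(\Phi_{\hat p}\hat z+G_{\hat p}v),\qquad
\Delta=|\hat z|+|w^*|+|v-\rho\hat a|,
$$

$$
t=\min\{1,\Delta/\Lambda\},\qquad
\chi=\min\{1,(2-\Delta/\Lambda)_+\},\qquad
\tau=\Lambda/|\hat a|,
$$

$$
\rho^*=(1-t)(\rho-\tau)_++t(\rho+\tau).
$$

The control and adaptation laws are

$$
w=\chi w^*,\qquad v^+=\chi\rho^*\hat a+(1-\chi)\big[v+(|\hat z|+\Lambda)\iota\big]. \tag{14}
$$

When $\mu=0$, set $\chi=0$ and omit the terms that it multiplies.

**Theorem 2.** *The law (14) depends only on $n$, and it defines a digital controller. For every $p\in\mathcal P$, there are an integer $T$ and functions $\kappa_1\in\mathcal{KL}$, $\kappa_2\in\mathcal K_\infty$ such that, for all initial times and states:*

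1. *if $d=0$, then $X_k=0$ for all $k\ge k_0+T$;*
2. *for every bounded $d$ and all $k\ge k_0$,*

$$
|X_k|\le\kappa_1(|X_{k_0}|,k-k_0)+\kappa_2(\|d\|). \tag{15}
$$

*Proof.* **Step 1: regularity.** If $\chi>0$, then $\Delta<2\Lambda$ and $|\rho^*-\rho||\hat a|\le\Lambda$. For all data, it follows that

$$
|w|\le2\Lambda,\qquad \big|v^+-v-|\hat z|\iota\big|\le3\Lambda. \tag{16}
$$

This proves continuity at $\mu=0$. Continuity elsewhere is immediate.

When $\mu>0$, we have $\rho^*\le\rho+\Delta$, and $\chi<1$ implies $\Lambda<\Delta$. Hence

$$
|w|\le\Delta,\qquad |v^+|\le(\rho+\Delta)|\hat a|+|v|+2\Delta. \tag{17}
$$

Call a frame *capturing* if $\mu>0$ and $\Delta\le\Lambda$, that is, if $\chi=1$. In any other frame the probe grows. If $\chi=0$, then $\rho^+-\rho=|\hat z|+\Lambda$. If $0<\chi<1$, then $t=1$ and $|\hat z|<2\Lambda$. Since $|\hat a|\ge1$, this gives

$$
\rho^+-\rho\ge\frac{\Lambda}{|\hat a|}\ge\frac{|\hat z|+\Lambda}{3|\hat a|}. \tag{18}
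$$

**Step 2: capture takes a bounded number of frames.** Let $d=0$, and write $Z(j)=(z(j),v(j))$ at the start of frame $j$. The constants below are positive and depend only on $p$.

If $v\ne0$, Lemma 1 gives $\hat p=p$ and $\Delta\le C_1|Z|$. By (16) and (17), every frame satisfies $|Z^+|\le C_2|Z|$. Since $\Lambda\ge c(p)|v|$, Step 1 shows that every noncapturing frame satisfies

$$
\rho^+\ge\rho+c_1|Z|. \tag{19}
$$

Suppose $Z(0)\ne0$ and frames $0,\dots,m$ are noncapturing. For $1\le j\le m$, (19) gives $\rho(j)>0$ and $\rho(j)\ge(c_1/C_2)|Z(j)|$. In each of these frames,

$$
\sqrt{c(p)\rho}+(c(p)\rho)^2\le\Lambda<\Delta\le C_3\rho. \tag{20}
$$

This confines $\rho(j)$ to a fixed compact subinterval of $(0,\infty)$. But (19) also gives $\rho(j+1)\ge(1+c_1)\rho(j)$. Therefore $m$ is bounded independently of $Z(0)$.

**Step 3: return to rest.** After a capturing frame, $z=0$ and $v=\rho a$. If $\rho>0$, (5) gives $\Delta=0$. The next frame is then capturing as well, and

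$$
\rho^+=(\rho-\Lambda/|a|)_+ .
$$

If $\rho^+>0$, then $\Lambda<|a|\rho$. As in (20), this confines $\rho$ to a fixed compact subinterval of $(0,\infty)$. On that interval the decrement is bounded below. Hence there is $j_p\ge3$ such that $Z(j)=0$ for all $j\ge j_p$ and all $Z(0)$. Allowing one initial frame, assertion 1 holds with $T=(j_p+1)N$.

**Step 4: large states contract under disturbances.** Fix $\bar d$, and let $\|d\|\le\bar d$. The estimates in this step are uniform over such $d$.

The matrix $\Psi$ differs by $O(1)$ from the undisturbed matrix with the same $(z,v)$. Also $y_k-\psi_kp=O(1)$ and $\hat z-z=O(1)$, while (4) holds up to $O(1)$. By Lemma 1 and the least-squares formula, uniformly in $z$,

$$
|v|\to\infty\quad\Longrightarrow\quad\hat p\to p\ \text{ and eventually }\ \mu\ge\tfrac12c(p)|v|. \tag{21}
$$

Using (17) for large $|v|$ and (16) for bounded $|v|$, we obtain

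$$
|Z^+|\le C(|Z|+1). \tag{22}
$$

We claim that $|Z(3)|=o(S)$ as $S=|Z(0)|\to\infty$. If not, there is a sequence of runs along which $|Z(3)|/S$ is bounded away from zero. By (22), each of $|Z(0)|,\dots,|Z(3)|$ is then comparable to $S$. After passing to a subsequence, frame $0$ falls into one of three cases.

- The probe $v(0)$ is bounded. Then $\Lambda$ is bounded, $\chi=0$ eventually, and $\rho(1)\ge|\hat z|$.
- The probe tends to infinity and the frame is noncapturing. Then Step 1 and (21) bound $\rho(1)$ below by a positive multiple of $S$.
- The probe tends to infinity and the frame is capturing. Then (21) gives $z(1)=o(S)$.

In every case, $|v(1)|$ is comparable to $S$.

In frame $1$, therefore, $\Lambda$ is of order $S^2$, while $\Delta=O(S)$. This frame is capturing, so $z(2)=o(S)$ and $v(2)=\rho(2)a+o(S)$. In particular, $|v(2)|$ is comparable to $S$.

In frame $2$, $\Lambda$ is again of order $S^2$, and (5) gives $\Delta=o(S)$. Hence $z(3)=o(S)$. Moreover $\tau\ge\rho$ and $t\to0$, so $\rho^*=t\rho+\Delta/|\hat a|=o(S)$. Thus $Z(3)=o(S)$, a contradiction.

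**Step 5: the estimate (15).** By Step 4 and (22), $|Z(j_p)|\le|Z(0)|/2$ outside a ball that depends on $\bar d$. Define

$$
\omega(\bar d)=\sup\{|Z(j_p)|:\ \|d\|\le\bar d,\ |Z(j_p)|>|Z(0)|/2\},
$$

with $\sup\emptyset=0$. This function is finite and nondecreasing. For $\bar d\le1$, the relevant initial states lie in one compact ball. Since $Z(j_p)=0$ when $d=0$, uniform continuity gives $\omega(\bar d)\to0$ as $\bar d\to0$. Iteration yields

$$
|Z(ij_p)|\le\max\{2^{-i}|Z(0)|,\ \omega(\|d\|)\}.
$$

The initial frame and the intermediate samples are described by finitely many continuous maps that vanish at zero. One $\mathcal K_\infty$ function bounds them all. Composing these bounds proves (15). $\blacksquare$

## IV. LIMITS OF GENERIC CONTROL

The *pure chain* is (1) with $\beta_i=\gamma_i=F_i=D_i=0$. Its sampled model belongs to $\mathcal P_0$ for every sampling period.

**Theorem 3.**

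*(a) Fix $\alpha_2,\dots,\alpha_n$ in the pure chain, and allow full state feedback. No digital controller that is differentiable at the origin gives local exponential stability for all $\alpha_1>0$. If $n\ge3$, neither does any finite-dimensional continuous-time controller that is periodic or time-invariant and is $C^1$ near the origin.*

*(b) No time-invariant digital controller gives asymptotic stability of the pure chain for both $\alpha_n$ and $-\alpha_n$.*

*(c) Suppose a digital controller gives local asymptotic stability for some minimal plant of order $n'<n$, where $n'=0$ means $y\equiv0$. Then it fails to give global asymptotic stability for some $p\in\mathcal P$.*

*Proof.* (a) Let $\mathcal M(\alpha_1)$ be the monodromy matrix of the linearized loop, and put $H(\alpha_1)=\det(I-\mathcal M(\alpha_1))$. Exponential stability places all eigenvalues of $\mathcal M$ in the open unit disc. Thus $H$ would be bounded and nonzero on $(0,\infty)$. On the other hand, $H(0)=0$, because $x_1$ is conserved when $\alpha_1=0$. For a digital controller, $H$ is a polynomial, which is a contradiction.

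In continuous time, $H$ is entire. For complex $\alpha_1$ with $|\alpha_1|=s^n\ge1$, divide $x_1$ and the controller state by $s^{n-1}$, and divide $x_i$ by $s^{i-2}$ for $2\le i\le n$. Every coefficient of the linearized loop is then $O(s)$. Consequently,

$$
|H(\alpha_1)|\le\exp\big(C|\alpha_1|^{1/n}\big).
$$

An entire function of order below $1/2$ that is bounded on a ray is constant [22]. For $n\ge3$, this gives the same contradiction.

(b) Let $(A,\pm B)$ be the two sampled plants. The closed-loop fixed points are the zeros of

$$
H_\pm(x,\xi)=\big((I-A)x\mp Bh(\xi,x_1),\ \xi-f(\xi,x_1)\big).
$$

The range of $I-A$ is a hyperplane that does not contain $B$. The linear reflection that fixes this hyperplane and reverses $B$ carries $H_+$ to $H_-$. Their local Brouwer degrees at zero are therefore opposite. But an asymptotically stable fixed point of a continuous map has index $+1$ [23].

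(c) Connect the modes $m_i^+=\lambda_im_i+\varepsilon u$, $1\le i\le n-n'$, in parallel with the given plant, and add $\sum_i m_i$ to its output. Choose $\lambda_1>2$ and the remaining $\lambda_i$ in $(0,1/2)$, all distinct and different from the original poles. For $\varepsilon>0$, the resulting plant is minimal of order $n$.

A long enough period map of the original loop sends a small closed ball into its interior. By uniform continuity, there are $\delta,C>0$ with the following property: starting from zero, $|u|\le C$ as long as the measurement error has not exceeded $2\delta$. Choose $\varepsilon$ so that $2n\varepsilon C\le\delta$.

Start the enlarged loop with $m_1=s$ and all other states zero. As long as $|m_1|\le\delta$, induction gives $|m_i|\le2\varepsilon C$ for $i\ge2$ and $|u|\le C$. If $|m_1|=\delta$ at such a time, then $|m_1^+|>\delta$, with the same sign.

Partition the values $s\in\mathbb R$ into three sets, according to whether $m_1$ first leaves $[-\delta,\delta]$ upward, first leaves it downward, or never leaves it. The preceding observation and continuity show that the first two sets are open. On the third set, $|m_1|<\delta$ at all times. Global attractivity, Lyapunov stability, and continuity would make that set open too. The three sets contain $2\delta$, $-2\delta$, and $0$, respectively. This contradicts the connectedness of $\mathbb R$. $\blacksquare$

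**Remark 1.** The continuous-time threshold in (a) is sharp: for $n=2$, the law $u=-x_1-x_2$ works for all positive gains. The cascade of [2] is smooth near rest. With three or more layers, no fixed choice of its parameters can therefore make the equilibrium exponentially stable for all gains.

**Remark 2.** An upper bound on the order suffices for convergence of the plant state [3]. By (c), it does not suffice for Theorem 2. The case $n'=0$ also shows that no digital controller with that guarantee can be asymptotically stable on its own.

## V. RESULTS FOR THE ACTUATION MECHANISMS

Suppose (1) satisfies (2) and is driven through a zero-order hold of period $T_s$. Assume that no two distinct eigenvalues of its linear part differ by an integer multiple of $2\pi\mathrm i/T_s$. This holds, for example, when all resonances lie below the Nyquist frequency.

The transfer function has degree $n$ and constant numerator $\prod_i\alpha_i\ne0$. The linear part is therefore minimal, and such sampling preserves minimality [24]. If all products $\alpha_{i-1}\gamma_i$ are positive, a positive diagonal quadratic energy is nonincreasing along free motion. The eigenvalues then lie in the closed left half-plane, and continuity extends this to all of (2). Hence the sampled plant belongs to $\mathcal P_0$.

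Variation of constants converts bounded $F_i+D_i$ into bounded $d$, and it extends the estimates to times between samples. For tracking, replace $x_1$ by $x_1-x_d$. The terms $\dot x_d+\beta_1x_d$ and $\gamma_2x_d$ then join the disturbances.

### A. Actuators With an Input Limit

Theorem 1 applies to every such EDA, HDA, and PDA with $n$ layers, using the same controller. It needs neither the magnitudes nor the signs of the gains, and it uses no current or pressure sensor. From any bounded set of initial states, sufficiently small disturbances leave an ultimate error at most proportional to their size.

Suppose now that $D=0$, the measurement is exact, and $F(x,t)=o(|x|)$ uniformly in $t$. Gronwall's inequality and the linear bounds of the controller give $\|d\|=o(|X|)$ over any fixed number of samples. By (13), the nonlinear actuator is locally exponentially stable.

### B. Actuators Without an Input Limit

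Theorem 2 gives (15) for all bounded nonlinear terms, loads, and sensor noise, with no knowledge of their bounds.

When $F=0$ and the measurement is exact, constant loads can be rejected exactly. Let $(A_c,B_c,C_c)$ be the linear part of (1). It has no zero at the origin, so

$$
\begin{bmatrix}A_c&B_c\\ C_c&0\end{bmatrix}
$$

is invertible. Every constant load and set point thus admits an equilibrium with zero error. Sampling multiplies the first block row by the invertible matrix $\int_0^{T_s}e^{A_ct}\,dt$, so $b(1)\ne0$. After an input accumulator is added, the plant $b/((\zeta-1)a)$ is minimal of order $n+1$. Applied about that equilibrium, Theorem 2 makes the error zero after a time independent of the load, the set point, and the initial state.

## VI. CONCLUSION

For minimal sampled SISO linear plants, the order alone is enough to obtain uniform global asymptotic stability of the whole adaptive loop with a continuous periodic controller. Under an input limit, this holds for exactly the plants that could be globally stabilized with a known model. Without the limit, it holds for all plants of that order, together with fixed-time convergence and input-to-state stability.

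These results establish what is possible and do not optimize transients. The constants depend on the plant and may be very large near pole–zero cancellations, and the controllers have not been tested experimentally. Multivariable plants, and global stability under general unbounded nonlinearities, are not treated here.
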